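\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\Prb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bG}{\boldsymbol{G}}
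\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\Clin}{C_{\mathrm{lin}}}
\newcommand{\Czu}{C_{0\text{-}\mathrm{u}}}
\newcommand{\Rmax}{R_{\mathrm{max}}}
\newcommand{\RJ}{R_{\mathrm{J}}}
\newcommand{\Per}{P_{\mathrm{er}}}

\begin{document}

\title{Linear Codes under Zero-Undetected-Error Decoding on Symmetric Channels: Rates Above Forney's Bound and a Polynomial-Method Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the capacity $\Clin$ of linear codes over $\Fq$ on symmetric memoryless channels under zero-undetected-error decoding. Random linear codes are known to attain Forney's rate $\Rmax$. We prove that $\Clin>\Rmax$ unless the channel satisfies an explicit distributional identity. For ternary inputs, $\Clin=\Rmax$ if and only if no code, linear or not, exceeds $\Rmax$. We also prove a single-letter upper bound on $\Clin$, above which the probability of correct decoding vanishes exponentially. For typewriter channels over odd prime fields, our bounds give the low-noise limit of $\Clin$, which is smaller than that of unrestricted codes, and the speed of convergence up to a logarithmic factor. Finally, we consider large prime fields and one-sided additive noise whose entropy is about $\theta\log q$, whose typical values are at most about $q^{\theta}$, and whose support is an interval of length slightly below $q/r$, where $0<\theta<1$ and $r$ is a positive integer. There $\Clin=(1-\max\{\theta,1/r\}+o(1))\log q$, while $\Rmax$ stays bounded and the capacity of unrestricted codes is $(1-\theta+o(1))\log q$.
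\end{abstract}

\begin{IEEEkeywords}
DNA storage, linear block codes, polynomial method, strong converse, typewriter channel, zero-undetected-error decoding.
\end{IEEEkeywords}

\section{Introduction}

A decoder that erases whenever it is in doubt is a convenient inner stage of a concatenated code, because the outer code then faces erasures only. Tamir, Weinberger and Guill\'en i F\`abregas \cite{TWG} recently used such a decoder for DNA storage with short molecules, where the message is carried by the frequencies of the molecule types. They protect each molecule with a \emph{linear} code. On a symmetric sequencing channel, linearity gives all types the same erasure probability, so that the observed frequencies are unbiased. With $M$ molecules of length $\beta\log M$ and an inner code of rate $R$, their scheme stores on the order of $M^{\beta R}\log M$ bits. The inner rate appears in the exponent, and this paper asks how large it can be.

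\subsection{Zero-Undetected-Error Decoding}
The zero-undetected-error decoder outputs a codeword if it is the only one that could have produced the channel output, and erases otherwise. The supremum of the rates at which the erasure probability can vanish on a channel $W$ is denoted by $\Czu(W)$. It is at most the Shannon capacity $C(W)$, and it is at least Forney's random coding rate \cite{Forney}. We denote the latter, evaluated at the uniform input distribution, by $\Rmax(W)$.

\subsection{The Role of Linearity}
Under maximum-likelihood decoding, random linear codes achieve the capacity of every symmetric channel over a finite field \cite[Sec.~6.2]{Gallager}. As far as the rate is concerned, nothing is gained by choosing the linear code with care, and nothing is gained by giving up linearity.

Let $\Clin(W)$ be the zero-undetected-error capacity of linear codes. It is proved in \cite{TWG} that random linear codes attain every rate below $\Rmax(W)$, and so
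\begin{equation}\label{eq:chain}
\Rmax(W)\le \Clin(W)\le \Czu(W)\le C(W).
\end{equation}
The same paper recalls that $\Rmax(W)<\Czu(W)$ for some ternary typewriter channels. It also expects the erasure probability of the inner code to tend to one at rates above $\Rmax(W)$ \cite[Sec.~V]{TWG}. If this held for all linear codes, the first inequality in \eqref{eq:chain} would be an equality. We show instead that the first two inequalities can both be strict.

\subsection{Our Contribution}
All our results concern symmetric channels with input alphabet $\Fq$ and codes that are linear over $\Fq$.

Theorem~\ref{thm:gain} shows that $\Clin(W)=\Rmax(W)$ forces a single-letter distributional identity. When the identity fails, one suitably chosen parity check, repeated over many blocks and followed by random checks, already exceeds $\Rmax(W)$. For $q=3$ this characterizes the equality completely. For additive noise over an odd prime field, with any given proper support, it shows that $\Clin(W)>\Rmax(W)$ for all but at most $(q-1)/2$ noise distributions.

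Theorem~\ref{thm:converse} is a single-letter converse for linear codes. Its simplest form involves the equivocation, the mean number of inputs consistent with an output, and the mean number of guesses needed to find the input. It interpolates between the Shannon capacity and a bound that follows from Jamison's covering theorem, and it can be smaller than both. Proposition~\ref{prop:typewriter} applies the two theorems to typewriter channels.

Theorem~\ref{thm:prelog} determines $\Clin(W)$ to first order in $\log q$ for a family of additive channels with one-sided noise over large prime fields. The converse imposes two requirements on the redundancy, one from the entropy of the noise and one from its support. We construct codes in which the same parity checks meet both, so that only the larger requirement counts. On one member of the family, $\Clin(W)$ tends to zero while $\Czu(W)$ tends to infinity.

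We do not obtain a formula for $\Clin(W)$ for a general fixed channel.

\subsection{Related Works}
Conditions for $\Czu(W)=C(W)$ were given in \cite{PS,CN}. Forney's bound was improved with constant composition codes in \cite{Telatar,CN,ACZ}, and its multi-letter version was shown to be tight in \cite{BLS}. Proposition~\ref{prop:multi} is the routine analogue of the latter result for linear codes. The problem is a special case of mismatched decoding \cite{SGSM}. In that setting, Alsan and Telatar \cite{AT} showed that polar transforms can improve on single-letter rates for some binary-input channels.

The closest earlier work is that of Calderbank, Frankl, Graham, Li and Shepp \cite{CFGLS}. They showed that linear codes do not achieve the Sperner capacity of the cyclic triangle, and they bounded linear codes by means of Jamison's theorem \cite{Jamison}. Guruswami and Riazanov \cite{GR} gave a polynomial proof of this bound for Cayley graphs, together with a quadratic gap between linear and general zero-error codes. These bounds depend only on which transitions are possible. Since the Sperner capacity is the low-noise limit of $\Czu$ \cite{ACZ,BLS}, the existence of a gap between linear and nonlinear codes at very low noise is essentially contained in \cite{CFGLS}. The new feature of Theorem~\ref{thm:converse} is that it combines this algebraic obstruction with the entropy of the noise.

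The proof of that theorem uses the Lagrange weights familiar from Chevalley--Warning theorems with restricted variables (see \cite{CFS} and its references), the standard monomials of a finite set \cite{FRR}, and a dimension count in the manner of Croot, Lev and Pach \cite{CLP} and Ellenberg and Gijswijt \cite{EG}. The bound of \cite{EG} was recently used in \cite{Yekhanin} to constrain linear codes of fixed minimum distance.

\subsection{Outline}
Section~\ref{sec:problem} fixes the notation and defines $\Clin(W)$. Section~\ref{sec:motivation} explains how short structured codes lead to achievable rates. Section~\ref{sec:bounds} states the bounds for general symmetric channels, and Section~\ref{sec:scheme} presents the coding scheme for large fields. Section~\ref{sec:summary} lists open questions. The proofs are in the appendices.

\section{Notation Conventions and Problem Formulation}\label{sec:problem}

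\subsection{Notation Conventions}
Logarithms are natural, and $h(\cdot)$ is the binary entropy function. We write $[n]=\{1,\ldots,n\}$, $t^+=\max\{t,0\}$, $\Fq^*=\Fq\setminus\{0\}$ and
\begin{equation}
[q]_\tau=1+\tau+\cdots+\tau^{q-1}.
\end{equation}
For a vector $\ba$ of nonnegative integers, $|\ba|=\sum_i a_i$ and $\bx^{\ba}=\prod_i x_i^{a_i}$, with $0^0=1$. A set of such vectors is \emph{down-closed} if it is closed under decreasing any coordinate.

\subsection{Problem Formulation}
Let $W$ be a memoryless channel with input alphabet $\calX=\Fq$ and a finite output alphabet $\calY$, and let $\calX(y)=\{x:W(y|x)>0\}$. Outputs that never occur are discarded. We use the notion of symmetry of \cite{HSS,TWG}.

\begin{definition}
The channel $W$ is symmetric if there are bijections $\calT(\cdot,a):\calY\to\calY$, $a\in\Fq$, such that $W(\calT(y,a)|x+a)=W(y|x)$ for all $x$, $y$ and $a$.
\end{definition}

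Every additive noise channel $Y=X+Z$ is symmetric. Throughout, $X$ is uniform on $\Fq$ and $Y$ is the corresponding output. Thus $C(W)=\log q-H(X|Y)$ and
\begin{equation}
\Rmax(W)=\log q-\E\log|\calX(Y)|.
\end{equation}
Symmetry gives $\calX(\calT(y,a))=\calX(y)+a$. Hence the random set
\begin{equation}
A=\calX(Y)-X,
\end{equation}
which contains $0$, is independent of $X$.

A linear code of length $L$ is a subspace $\calC\subseteq\Fq^L$, and its rate is $\frac1L\log|\calC|$. Whichever codeword is sent, the number of codewords consistent with the output is distributed as
\begin{equation}
N(\calC)=|\calC\cap(A_1\times\cdots\times A_L)|,
\end{equation}
where $A_1,\ldots,A_L$ are independent copies of $A$. The erasure probability is $\Per(\calC)=\Prb[N(\calC)>1]$.

\begin{definition}
$\Clin(W)$ is the supremum of all $R$ for which there is a sequence of linear codes of rates at least $R$, whose lengths tend to infinity and whose erasure probabilities tend to zero.
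\end{definition}

\section{Motivation for Structured Parity Checks}\label{sec:motivation}

For a linear code $\calC$ of length $n$, define
\begin{equation}
F(\calC)=\frac1n\big(\log|\calC|-\E\log N(\calC)\big).
\end{equation}
This is the rate that remains when $\calC$ is used on many blocks and the leftover ambiguity is removed by random parity checks. The following statement is proved in Appendix~\ref{app:multi}.

\begin{proposition}\label{prop:multi}
For a symmetric channel, $\Clin(W)=\sup F(\calC)$, where the supremum is over linear codes of all lengths. At every rate below $\Clin(W)$, there are linear codes of all large lengths $L$ whose erasure probability decays exponentially in $L$.
\end{proposition}

The choice $\calC=\Fq$ gives $\Rmax(W)$. To see how another choice can help, consider the \emph{typewriter channel} $Y=X+Z$ over a prime field, where $\Prb[Z=1]=1-\Prb[Z=0]=\epsilon\in(0,1)$. Take $q=3$ and $\calC=\{\bc\in\mathbb{F}_3^2:c_1+c_2=0\}$. The receiver learns $Z_1+Z_2$ modulo $3$, and therefore as an integer. Two candidates remain if this sum is $1$, and one candidate remains otherwise. Hence
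\begin{equation}\label{eq:pair}
F(\calC)=\tfrac12\log3-\epsilon(1-\epsilon)\log2,
\end{equation}
which exceeds $\Rmax(W)=\log\frac32$ for small $\epsilon$. A random check keeps a third of the candidates, whereas this check usually keeps a quarter. The next section shows how widespread such gains are, and limits their size.

\section{Bounds for Symmetric Channels}\label{sec:bounds}

Given $(X,Y)$, let $X'$ and $X''$ be drawn independently and uniformly from $\calX(Y)$. The next theorem and its corollary are proved in Appendix~\ref{app:gain}.

\begin{theorem}\label{thm:gain}
Let $W$ be a symmetric channel over $\Fq$. Then $\Clin(W)>\Rmax(W)$ unless there is a $u\in\Fq^*$ such that
\begin{equation}\label{eq:identity}
u(X'-X)\quad\text{and}\quad X'-X''\quad\text{have the same distribution.}
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:gain}
\leavevmode
\begin{enumerate}
\item For a symmetric channel over $\mathbb{F}_3$, the following are equivalent: $\Clin(W)=\Rmax(W)$; $\Prb[A=\{0,1\}]=\Prb[A=\{0,-1\}]$; and $\Czu(W)=\Rmax(W)$.
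\item Let $q$ be an odd prime and $S\subsetneq\Fq$. Among the additive noise channels whose noise has support $S$, at most $(q-1)/2$ satisfy $\Clin(W)=\Rmax(W)$.
\end{enumerate}
\end{corollary}

We turn to the converse. Jamison's theorem \cite{Jamison} states that at least $k(q-1)$ affine hyperplanes avoiding the origin are needed to cover $\Fq^k\setminus\{0\}$. If $N(\calC)=1$, then the nonzero codewords are covered by the hyperplanes $\{c_i=a\}$ with $a\notin A_i$. By the law of large numbers, $\Clin(W)$ is therefore at most
\begin{equation}\label{eq:jamison}
\RJ(W)=\frac{q-\E|\calX(Y)|}{q-1}\log q .
\end{equation}
This is the argument of \cite{CFGLS}, applied to one typical output. It does not use the fact that a single code has to succeed for exponentially many noise patterns.

To use that fact, list each set $\calX(y)$ in order of non-increasing $W(y|x)$, with ties broken in a fixed way. Let $G\in\{0,\ldots,|\calX(Y)|-1\}$ be the number of inputs that precede $X$ in the list of $Y$. Thus $G$ counts the wrong guesses of an optimal guesser. The following theorem is proved in Appendix~\ref{app:converse}.

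\begin{theorem}\label{thm:converse}
Let $W$ be a symmetric channel over $\Fq$ and let $\tau\ge1$. Let $V$ be an integer-valued random variable, jointly distributed with $(X,Y)$, such that $0\le V\le G$. Define
\begin{equation}\label{eq:Rbar}
\bar R(\tau,V)=\left(1-\frac{H(V|Y)+\E\big[|\calX(Y)|-1-V\big]\log\tau}{\log[q]_\tau}\right)\log q .
\end{equation}
For every $R>\bar R(\tau,V)$ there is a $c>0$ such that every linear code of length $L$ and rate at least $R$ satisfies $\Per(\calC)\ge1-2e^{-cL}$. In particular,
\begin{equation}
\Clin(W)\le\bar R(W):=\inf_{\tau,V}\bar R(\tau,V).
\end{equation}
\end{theorem}

The choice $V=G$, $\tau=1$ gives $C(W)$, and the choice $V=0$, $\tau\to\infty$ gives $\RJ(W)$. The next two propositions, proved in Appendix~\ref{app:props}, describe what is gained between these endpoints.

\begin{proposition}\label{prop:strict}
Let $W$ be symmetric. If $\Prb[1<|\calX(Y)|<q]>0$, then $\bar R(W)<\RJ(W)$. If
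\begin{equation}\label{eq:belowC}
\E\big[|\calX(Y)|-1-G\big]>\frac{q-1}{2\log q}\,H(X|Y),
\end{equation}
then $\bar R(W)<C(W)$.
\end{proposition}

\begin{proposition}\label{prop:typewriter}
Let $W_\epsilon$ be the typewriter channel over $\Fq$, where $q$ is a fixed odd prime. Then $\Clin(W_\epsilon)>\Rmax(W_\epsilon)=\log\frac q2$ if and only if $\epsilon\ne\frac12$. As $\epsilon\to0$,
\begin{equation}\label{eq:lownoise}
(1+o(1))\,\frac{\log q\,\log(q-1)}{q-1}\cdot\frac{\epsilon}{\log(1/\epsilon)}
\le\frac{q-2}{q-1}\log q-\Clin(W_\epsilon)\le\epsilon\log(q-1),
\end{equation}
whereas $\liminf_{\epsilon\to0}\Czu(W_\epsilon)\ge\log(q-1)>\frac{q-2}{q-1}\log q$.
\end{proposition}

For the ternary typewriter channel with $\epsilon\le\frac12$, Theorem~\ref{thm:converse} with $V=G$ reads
\begin{equation}\label{eq:ternary}
\Clin(W_\epsilon)\le\left(1-\frac{h(\epsilon)+(1-\epsilon)\log\tau}{\log(1+\tau+\tau^2)}\right)\log3 .
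\end{equation}
Condition \eqref{eq:belowC} holds for $\epsilon\le0.39$, so in this range $\bar R(W_\epsilon)$ is below both endpoints. At $\epsilon=0.05$, we combine \eqref{eq:pair}, \eqref{eq:ternary} with $\tau=9$, and Telatar's bound $\Czu(W_\epsilon)\ge\log2-\frac12h(\epsilon)$ \cite{Telatar} to obtain
\begin{equation}\label{eq:numbers}
\Rmax<0.406,\qquad 0.516<\Clin\le\bar R<0.542,\qquad \Czu>0.593 .
\end{equation}

\section{Coding Scheme and Capacity for Large Fields}\label{sec:scheme}

In this section $q$ tends to infinity through the primes, and $W_q$ is an additive noise channel $Y=X+Z$ over $\Fq$. We fix $\theta\in(0,1)$, $\alpha\in(0,1]$ and an integer $r\ge1$, and assume the following.
\begin{enumerate}
\item[(A1)] The support of $Z$ is $\{0,1,\ldots,b\}$, where $b/q\to\alpha$ and $q-rb\ge q^{1-o(1)}$.
\item[(A2)] $H(Z)=(\theta+o(1))\log q$, and $\Prb[Z\le B]\to1$ for some integer $B=q^{\theta+o(1)}$.
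\end{enumerate}
An example with $\alpha=1/r$ is the truncated geometric noise
\begin{equation}\label{eq:geometric}
\Prb[Z=z]\propto e^{-z/q^\theta},\qquad 0\le z\le b=\Big\lfloor\frac qr\Big(1-\frac1{\log^2q}\Big)\Big\rfloor .
\end{equation}

We describe the code for $r\ge2$. A check on the sum of $r$ symbols reveals the integer sum of their noise values, since that sum cannot wrap around modulo $q$. As the noise is nonnegative, a small sum certifies that all $r$ values are small. However, up to about $B^{r-1}$ candidates remain, while the check uses only about $B$ of its $q$ possible values. We fill the unused range with a hash of symbols that have already been certified to be small. The hashes are chosen to sum to zero, which preserves the certificate.

Fix integers $K,T\ge2$ and let $n=rKT$. Split a word of length $n$ into layers $\bc_1,\ldots,\bc_T$, and split each layer into $K$ groups of $r$ symbols. Let $\sigma_j(\bc_t)$ be the sum of the $j$th group of layer $t$. Set
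\begin{equation}\label{eq:D}
B_1=rKB,\qquad D=\Big\lfloor\frac{q-rb}{2rK^2B_1}\Big\rfloor=q^{1-\theta+o(1)} .
\end{equation}
For $t\in[T-1]$ and $j\in[K-1]$, draw independent integer vectors $\bh_{t,j}$ uniformly from $[D]^{rK}$, and let $\bh_{t,K}=-\sum_{j<K}\bh_{t,j}$. The code is defined by the $KT$ checks
\begin{equation}\label{eq:checks}
\sigma_j(\bc_t)+\langle\bh_{t-1,j},\bc_{t-1}\rangle\equiv0\pmod q,\qquad t\in[T],\ j\in[K],
\end{equation}
where the second term is absent for $t=1$. It serves as the short code in Proposition~\ref{prop:multi}. In Appendix~\ref{app:prelog} we analyze it and obtain the following.

\begin{theorem}\label{thm:prelog}
Under (A1) and (A2),
\begin{equation}\label{eq:prelog}
1-\max\{\theta,1/r\}-o(1)\le\frac{\Clin(W_q)}{\log q}\le1-\max\{\theta,\alpha\}+o(1),
\end{equation}
while $\Rmax(W_q)\to\log(1/\alpha)$ and $\Czu(W_q)/\log q\to1-\theta$. In particular, if $\alpha=1/r$, as in \eqref{eq:geometric}, then
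\begin{equation}
\lim_{q\to\infty}\frac{\big(\Rmax(W_q),\,\Clin(W_q),\,\Czu(W_q)\big)}{\log q}=\big(0,\ 1-\max\{\theta,1/r\},\ 1-\theta\big).
\end{equation}
\end{theorem}

We add several comments.
\begin{enumerate}
\item For $\alpha=1/r$ and $r\ge2$, there is a transition at $\theta=1/r$. Above it, linear codes attain the Shannon capacity to first order. Below it, reducing the noise no longer helps linear codes to first order, although it still helps unrestricted codes.

\item For the noise \eqref{eq:geometric} with $r=1$, the bound \eqref{eq:jamison} gives $\Clin(W_q)=O(1/\log q)$, while $\Czu(W_q)\sim(1-\theta)\log q$.

\item The analysis of the outer code in \cite[App.~D]{TWG} uses two properties of the inner code: its erasure probability is the same for all codewords, and it tends to zero. By Proposition~\ref{prop:multi}, that analysis applies at every inner rate below $\Clin(W)$. For the channel in \eqref{eq:numbers}, the exponent of $M$ in the number of stored bits rises from less than $0.406\beta$ to more than $0.516\beta$.

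\item Conversely, by Theorem~\ref{thm:converse}, a linear inner code whose erasure probability is bounded away from one has at most $M^{\beta\bar R(W)+o(1)}$ words. There are at most $(M+1)^{|\calC|}$ pools of at most $M$ words from $\calC$, so no outer code can raise the exponent above $\beta\bar R(W)$. This limit concerns the architecture of \cite{TWG} only. Other schemes store more in the parameter ranges where they apply \cite{GSW,SWG}.
\end{enumerate}

\section{Summary and Future Work}\label{sec:summary}

Under zero-undetected-error decoding on symmetric channels, the capacity of linear codes can differ both from Forney's rate and from the capacity of unrestricted codes. We gave a necessary condition for it to equal Forney's rate, a single-letter upper bound, and its first-order value for a family of channels over large prime fields.

Three questions remain open. The first is whether \eqref{eq:identity} implies $\Clin(W)=\Rmax(W)$ when $q>3$. The second is which side of \eqref{eq:lownoise} has the right order, if either does. The third is the behavior of $\Clin(W_q)/\log q$ when $1/\alpha$ is not an integer and $\theta$ is small, where the two sides of \eqref{eq:prelog} differ.

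\appendices
\numberwithin{equation}{section}

\section{Proof of Proposition \ref{prop:multi}}\label{app:multi}

A linear code of rate $R$ satisfies $\E\log N(\calC)\le\Per(\calC)\log|\calC|$, and so $F(\calC)\ge(1-\Per(\calC))R$. Hence $\Clin(W)\le\sup F(\calC)$.

For the other direction, fix a linear code $\calC$ of length $n$ and a number $\delta>0$, and put $\eta=\E\log N(\calC)$. Impose $m=\lceil k(\eta+2\delta)/\log q\rceil$ independent uniform parity checks on the Cartesian power $\calC^k$. The resulting linear code has length $kn$ and rate at least $F(\calC)-2\delta/n-(\log q)/(kn)$. Each nonzero word passes all the checks with probability $q^{-m}$. The average erasure probability is therefore at most
\begin{equation}
\Prb\big[\log N(\calC^k)>k(\eta+\delta)\big]+e^{k(\eta+\delta)}q^{-m}.
\end{equation}
The second term is at most $e^{-k\delta}$. The first decays exponentially by Hoeffding's inequality, because $\log N(\calC^k)$ is a sum of $k$ independent copies of $\log N(\calC)$. Some choice of the checks does as well as the average. Other lengths are reached by appending fewer than $n$ zeros. \hfill$\square$

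\section{Proofs of Theorem \ref{thm:gain} and Corollary \ref{cor:gain}}\label{app:gain}

Assume that $\Clin(W)=\Rmax(W)$. Let $\psi$ be a nontrivial additive character of $\Fq$, and let $\varphi_A(\lambda)=|A|^{-1}\sum_{a\in A}\psi(\lambda a)$. Define
\begin{align}
\mu(\lambda)&=\E\,\varphi_A(\lambda)=\E\,\psi(\lambda(X'-X)),\\
v(\lambda)&=\E|\varphi_A(\lambda)|^2=\E\,\psi(\lambda(X'-X'')).
\end{align}
By Fourier inversion, it suffices to find $u\in\Fq^*$ such that $\mu(\lambda u)=v(\lambda)$ for all $\lambda$.

Let $\Lambda=\{\lambda\in\Fq^*:v(\lambda)>0\}$. Since $|\mu|^2\le v$, both functions vanish on $\Fq^*\setminus\Lambda$, and both equal $1$ at $0$. We may thus assume that $\Lambda$ is nonempty. The probabilities $\Prb[X'=X]$ and $\Prb[X'=X'']$ both equal $\E[1/|A|]$. Summing $\mu$ and $v$ over $\Fq$ therefore gives
\begin{equation}\label{eq:mass}
\sum_{\lambda\in\Lambda}\mu(\lambda)=\sum_{\lambda\in\Lambda}v(\lambda).
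\end{equation}
We shall use Gibbs' inequality twice, in the following form. If $f$ and $g$ are positive functions on $\Lambda$ with equal sums, then $\sum f\log g\le\sum f\log f$, with equality only if $f=g$.

\subsection{Single Parity Checks}
Let $\bn=(n_\lambda)_{\lambda\in\Lambda}$ be a nonzero vector of nonnegative integers, and let $n=|\bn|$. Let $\calC_{\bn}$ be the code defined by one check $\sum_{i=1}^n\lambda_ic_i=0$, in which the coefficient $\lambda$ occurs $n_\lambda$ times. By orthogonality of characters,
\begin{equation}
N(\calC_{\bn})=\frac{1+\xi_{\bn}}{q}\prod_{i=1}^n|A_i|,\qquad
\xi_{\bn}=\sum_{u\in\Fq^*}\prod_{i=1}^n\varphi_{A_i}(\lambda_iu).
\end{equation}
Thus $\xi_{\bn}$ is real, $-1<\xi_{\bn}\le q-1$, and
\begin{equation}
F(\calC_{\bn})=\Rmax(W)-\frac1n\E\log(1+\xi_{\bn}).
\end{equation}
By Proposition~\ref{prop:multi} and our assumption, $\E\log(1+\xi_{\bn})\ge0$. Taylor's theorem gives $\log(1+t)\le t-t^2/(2q^2)$ for $-1<t\le q-1$. Hence
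\begin{equation}\label{eq:moments}
\E\,\xi_{\bn}\ge\frac{\E|\xi_{\bn}|^2}{2q^2}\ge0 .
\end{equation}

Write $\mu_u(\bn)=\prod_{\lambda\in\Lambda}\mu(\lambda u)^{n_\lambda}$. For every integer $k\ge1$, independence gives
\begin{equation}
\E\,\xi_{k\bn}=\sum_{u\in\Fq^*}\mu_u(\bn)^k,\qquad
\E|\xi_{k\bn}|^2=\sum_{u,u'\in\Fq^*}\Big(\prod_{\lambda\in\Lambda}\E\big[\varphi_A(\lambda u)\overline{\varphi_A(\lambda u')}\big]^{n_\lambda}\Big)^k .
\end{equation}
For finitely many complex numbers $z_j$, we have $\limsup_k|\sum_jz_j^k|^{1/k}=\max_j|z_j|$. Indeed, the generating function $\sum_j(1-z_jt)^{-1}$ has a pole at $1/z_j$ for each nonzero $z_j$. Apply \eqref{eq:moments} to $k\bn$, take $k$th roots, and consider the term $u=u'=1$. This yields
\begin{equation}\label{eq:dominate}
\max_{u\in\Fq^*}|\mu_u(\bn)|\ge\prod_{\lambda\in\Lambda}v(\lambda)^{n_\lambda}.
\end{equation}

If all $n_\lambda$ are positive, then $\mu_u(\bn)=0$ unless $u\Lambda=\Lambda$. The right-hand side of \eqref{eq:dominate} is positive, so $\mu$ has no zero on $u\Lambda=\Lambda$ for some $u$. That is, $\mu$ has no zero on $\Lambda$.

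\subsection{Positivity of $\mu$}
We next show that $\mu$ is real and positive on $\Lambda$. Let
\begin{equation}
\calK=\{u\in\Fq^*:\ u\Lambda=\Lambda,\ |\mu(\lambda u)|=|\mu(\lambda)|\text{ for all }\lambda\in\Lambda\},
\end{equation}
which contains $1$. If $u\Lambda=\Lambda$ and $u\notin\calK$, then Gibbs' inequality gives
\begin{equation}
\sum_{\lambda\in\Lambda}|\mu(\lambda)|\log|\mu(\lambda u)|<\sum_{\lambda\in\Lambda}|\mu(\lambda)|\log|\mu(\lambda)|.
\end{equation}
Approximate the weights $|\mu(\lambda)|$ by positive rationals and clear denominators. We obtain a positive integer vector $\bn^0$ such that $|\mu_u(\bn^0)|<|\mu_1(\bn^0)|$ for every $u\notin\calK$.

For $u\in\calK$, let $\chi_u(\bn)=\mu_u(\bn)/|\mu_1(\bn)|$. Then $|\chi_u|=1$ and $\chi_u(\bn+\bn')=\chi_u(\bn)\chi_u(\bn')$. By Dirichlet's simultaneous approximation theorem, there is a sequence $k\to\infty$ along which $\chi_u(\bn^0)^k\to1$ for all $u\in\calK$. Along this sequence, for each nonnegative integer vector $\bn$,
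\begin{equation}
0\le\frac{\E\,\xi_{\bn+k\bn^0}}{|\mu_1(\bn+k\bn^0)|}\longrightarrow\Phi(\bn):=\sum_{u\in\calK}\chi_u(\bn).
\end{equation}
Thus $0\le\Phi\le|\calK|$, and so $|\Phi|^2\le|\calK|\,\Phi$.

Average the last inequality over $\bn\in\{0,\ldots,J-1\}^\Lambda$ and let $J\to\infty$. The average of a multiplicative function of modulus one is a product of normalized geometric sums. It tends to $1$ if the function is identically $1$, and to $0$ otherwise. The average of $|\Phi|^2=\sum_{u,u'}\chi_u\overline{\chi_{u'}}$ therefore has a limit of at least $|\calK|$. Consequently, the average of $\Phi$ has a limit of at least $1$, and $\chi_u\equiv1$ for some $u\in\calK$. Evaluating $\chi_u$ at the unit vectors shows that $\mu>0$ on $u\Lambda=\Lambda$.

\subsection{Conclusion of the Proof of Theorem \ref{thm:gain}}
For positive integer vectors $\bn$, inequality \eqref{eq:dominate} now reads
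\begin{equation}
\max_{u:\,u\Lambda=\Lambda}\ \sum_{\lambda\in\Lambda}n_\lambda\log\mu(\lambda u)\ge\sum_{\lambda\in\Lambda}n_\lambda\log v(\lambda).
\end{equation}
By homogeneity and continuity, it holds for all positive real vectors. Take $n_\lambda=v(\lambda)$ and a maximizing $u$. By \eqref{eq:mass}, the functions $\mu(\lambda u)$ and $v(\lambda)$ have the same sum over $\Lambda$. The equality case of Gibbs' inequality shows that they agree on $\Lambda$. Since $u\Lambda=\Lambda$, they agree on all of $\Fq$. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:gain}}
Let $q=3$, and suppose that $\Clin(W)=\Rmax(W)$. The distribution of $X'-X''$ is invariant under negation. By \eqref{eq:identity}, so is that of $X'-X$. Hence
\begin{equation}
0=\Prb[X'-X=1]-\Prb[X'-X=-1]=\tfrac12\big(\Prb[A=\{0,1\}]-\Prb[A=\{0,-1\}]\big),
\end{equation}
which is the second condition.

Suppose that the second condition holds. Since $\Prb[X=x,\calX(Y)=S]=\frac13\Prb[A=S-x]$, the input is then uniform on $S$ given $\calX(Y)=S$. The symmetric channel whose output is the set $\calX(Y)$ thus has Shannon capacity $\Rmax(W)$. The decoder uses each output only through this set, so $\Czu(W)\le\Rmax(W)$. By \eqref{eq:chain}, the third condition holds, and it implies the first.

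For part 2, let $\hat P(\lambda)=\E\,\psi(\lambda Z)$. Here $A=Z-S$, so that $\mu=\hat P\,\overline{\varphi_S}$ and $v=|\varphi_S|^2$. The minimal polynomial of a primitive $q$th root of unity is $1+t+\cdots+t^{q-1}$. Since $S$ is a nonempty proper subset, $\varphi_S$ has no zero. Thus \eqref{eq:identity} forces $\hat P(\lambda)=|\varphi_S(\lambda/u)|^2/\overline{\varphi_S(\lambda)}$. Each pair $\{u,-u\}$ therefore determines at most one noise distribution. \hfill$\square$

\section{Proof of Theorem \ref{thm:converse}}\label{app:converse}

Let $S_1,\ldots,S_L$ be nonempty subsets of $\Fq$, and let $S=S_1\times\cdots\times S_L$. Let $p_i$ be a probability mass function on $S_i$, and let $p_i^\downarrow(0)\ge\cdots\ge p_i^\downarrow(|S_i|-1)$ be its values in non-increasing order. Denote the two product measures by $p$ and $p^\downarrow$. The construction in the first lemma is the usual recursion for lexicographic standard monomials \cite{FRR}.

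\begin{lemma}\label{lem:monomials}
For every $U\subseteq S$ there is a down-closed set $\calD(U)\subseteq\prod_i\{0,\ldots,|S_i|-1\}$ such that the monomials $\bx^{\ba}$, $\ba\in\calD(U)$, are linearly independent as functions on $U$, and $p(U)\le p^\downarrow(\calD(U))$.
\end{lemma}

\begin{proof}
We use induction on $L$, and show in addition that $U\subseteq U'$ implies $\calD(U)\subseteq\calD(U')$. For $L=0$, the set $U$ is empty or consists of the empty word, and we take $\calD(U)=U$.

For $L\ge1$, let $U_j$ be the set of words $\bx'$ of length $L-1$ that have more than $j$ extensions in $U$. Define
\begin{equation}
\calD(U)=\bigcup_{j=0}^{|S_L|-1}\calD(U_j)\times\{j\}.
\end{equation}
This set is monotone in $U$, and it is down-closed because $U_0\supseteq U_1\supseteq\cdots$.

Suppose that a nontrivial combination $\sum_jg_j(\bx')x_L^j$ vanishes on $U$, where $g_j$ is a combination of the monomials indexed by $\calD(U_j)$. Let $j$ be the largest index for which $g_j$ has a nonzero coefficient. For $\bx'\in U_j$, we have a polynomial in $x_L$ of degree at most $j$ with more than $j$ roots. Hence $g_j$ vanishes on $U_j$, contrary to the induction hypothesis.

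Finally, any $k$ points of $S_L$ have probability at most $\sum_{j<k}p_L^\downarrow(j)$. Writing $p$ and $p^\downarrow$ also for the products over the first $L-1$ coordinates, we get
\begin{equation}
p(U)\le\sum_jp_L^\downarrow(j)\,p(U_j)\le\sum_jp_L^\downarrow(j)\,p^\downarrow(\calD(U_j))=p^\downarrow(\calD(U)).
\end{equation}
\end{proof}

\begin{lemma}\label{lem:count}
Let $\bH\in\Fq^{m\times L}$. Let $U$ be the set of $\bx\in S$ whose syndrome $\bH\bx$ is shared by no other point of $S$. Put $\kappa(\ba)=\sum_i(|S_i|-1-a_i)$. Then, for every $\tau\ge1$,
\begin{equation}\label{eq:count}
\sum_{\ba\in\calD(U)}\tau^{\kappa(\ba)}\le[q]_\tau^m .
\end{equation}
\end{lemma}

\begin{proof}
For $x\in S_i$, let $w_i(x)=\prod_{x'\in S_i\setminus\{x\}}(x-x')^{-1}$, and put $w(\bx)=\prod_iw_i(x_i)$. The coefficient of $t^{|S_i|-1}$ in the Lagrange interpolation formula for $t^j$ gives
\begin{equation}\label{eq:lagrange}
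\sum_{x\in S_i}w_i(x)x^j=0,\qquad0\le j<|S_i|-1 .
\end{equation}
For $\ba\in\calD(U)$, define a polynomial in $\bs=(s_1,\ldots,s_m)$ by
\begin{equation}\label{eq:fa}
f_{\ba}(\bs)=\sum_{\bx\in S}w(\bx)\,\bx^{\ba}\prod_{j=1}^m\Big(1-\big(s_j-(\bH\bx)_j\big)^{q-1}\Big).
\end{equation}
For $\bs\in\Fq^m$, the product is the indicator of $\bH\bx=\bs$. Hence $f_{\ba}(\bH\bx)=w(\bx)\bx^{\ba}$ for $\bx\in U$. Since $w$ has no zero, Lemma~\ref{lem:monomials} shows that the polynomials $f_{\ba}$ are linearly independent.

Expand the product in \eqref{eq:fa} into monomials $\bs^{\be}\bx^{\bc}$. Each has $e_j\le q-1$ for all $j$, and $|\be|+|\bc|\le(q-1)m$. By \eqref{eq:lagrange}, such a monomial contributes to the sum over $S$ only if $a_i+c_i\ge|S_i|-1$ for every $i$. In that case $|\bc|\ge\kappa(\ba)$. Thus $f_{\ba}$ is a combination of monomials $\bs^{\be}$ with $(q-1)m-|\be|\ge\kappa(\ba)$.

Compare dimensions, and replace each $e_j$ by $q-1-e_j$. For every $k\ge0$, we obtain
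\begin{equation}
|\{\ba\in\calD(U):\kappa(\ba)\ge k\}|\le|\{\be\in\{0,\ldots,q-1\}^m:|\be|\ge k\}| .
\end{equation}
Multiply this by $1$ for $k=0$ and by $\tau^k-\tau^{k-1}\ge0$ for $k\ge1$. Summing over $k$ gives \eqref{eq:count}.
\end{proof}

We now prove the theorem. Let $\calC$ have length $L$ and rate at least $R$. It has a parity-check matrix $\bH$ with $m\le L(1-R/\log q)$ rows. Let $(X_i,Y_i,G_i,V_i)$, $i\in[L]$, be independent copies of $(X,Y,G,V)$. Note that $\bX$ is uniform on $\Fq^L$, not on the code. With $A_i=\calX(Y_i)-X_i$, the points of $\prod_i\calX(Y_i)$ with syndrome $\bH\bX$ form the set $\bX+(\calC\cap\prod_iA_i)$, whose size is $N(\calC)$.

Given $\bY=\by$, apply both lemmas with $S_i=\calX(y_i)$ and $p_i=P_{X|Y}(\cdot|y_i)$. Denote the resulting objects by $U_{\by}$, $\calD_{\by}$ and $\kappa_{\by}$. The conditional distribution of $\bG$ is $p^\downarrow$. Therefore
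\begin{equation}\label{eq:success}
1-\Per(\calC)=\Prb[\bX\in U_{\bY}]\le\Prb[\bG\in\calD_{\bY}]\le\Prb[\bV\in\calD_{\bY}],
\end{equation}
where the last step holds because $\calD_{\bY}$ is down-closed.

The rest is a threshold argument as in \cite{VH}. Define
\begin{equation}
I_i=\log\frac{1}{P_{V|Y}(V_i|Y_i)}+\big(|\calX(Y_i)|-1-V_i\big)\log\tau .
\end{equation}
These variables are independent, identically distributed and bounded. Their mean $\bar I$ is the numerator in \eqref{eq:Rbar}. The assumption $R>\bar R(\tau,V)$ says that
\begin{equation}
2\delta:=\bar I-(1-R/\log q)\log[q]_\tau>0 .
\end{equation}
On the event $\sum_iI_i>L(\bar I-\delta)$, we have $P_{\bV|\bY}(\bV|\bY)<\tau^{\kappa_{\bY}(\bV)}e^{-L(\bar I-\delta)}$. Summing over $\calD_{\bY}$ with Lemma~\ref{lem:count} gives
\begin{equation}
\Prb[\bV\in\calD_{\bY}]\le\Prb\Big[\sum_{i=1}^LI_i\le L(\bar I-\delta)\Big]+[q]_\tau^m\,e^{-L(\bar I-\delta)} .
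\end{equation}
The second term is at most $e^{-L\delta}$. By Hoeffding's inequality, the first is at most $e^{-c'L}$ for some $c'>0$ that does not depend on the code. Together with \eqref{eq:success}, this proves the theorem. \hfill$\square$

\section{Proofs of Propositions \ref{prop:strict} and \ref{prop:typewriter}}\label{app:props}

\subsection{Proof of Proposition \ref{prop:strict}}
Let $\gamma=\E[|\calX(Y)|-1]/(q-1)$ and $\pi=\Prb[|\calX(Y)|\ge2]$. Then $\RJ(W)=(1-\gamma)\log q$, and the first hypothesis gives $\pi>\gamma$.

If $|\calX(y)|\ge2$, then $\Prb[G\ge1|Y=y]>0$. For large $\tau$, we can therefore choose $V\in\{0,1\}$ with $V\le G$ and $\Prb[V=1|Y=y]=1/(1+\tau)$ for all such $y$. The numerator in \eqref{eq:Rbar} becomes
\begin{equation}
\gamma(q-1)\log\tau+\pi\log(1+1/\tau).
\end{equation}
The denominator is $(q-1)\log\tau+1/\tau+O(\tau^{-2})$. The numerator exceeds $\gamma$ times the denominator by $(\pi-\gamma)/\tau+O(\tau^{-2})$, which is positive for large $\tau$. Hence $\bar R(W)<\RJ(W)$.

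For the second claim, take $V=G$, so that $H(V|Y)=H(X|Y)$. At $\tau=1$, the derivative of $\log[q]_\tau$ is $(q-1)/2$. Thus \eqref{eq:belowC} says that $\bar R(\tau,G)$ has a negative derivative at $\tau=1$, where it equals $C(W)$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:typewriter}}
We have $\Prb[X'-X=1]=\epsilon/2$ and $\Prb[X'-X=-1]=(1-\epsilon)/2$. For $\epsilon\ne\frac12$, the distribution of $X'-X$ is not invariant under negation, so \eqref{eq:identity} fails and Theorem~\ref{thm:gain} applies. For $\epsilon=\frac12$, we have $\Rmax=C$.

Consider the check $c_1+\cdots+c_{q-1}=0$. It reveals the weight $w$ of the noise, and so leaves $\binom{q-1}{w}\le(q-1)^w$ candidates. Since $\E w=(q-1)\epsilon$, Proposition~\ref{prop:multi} gives the right-hand inequality in \eqref{eq:lownoise}.

For $\epsilon<\frac12$ we have $G=Z$. Take $V=G$ and $\tau=1/((q-1)\epsilon)$. The fraction in \eqref{eq:Rbar} is
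\begin{align}
\frac{h(\epsilon)+(1-\epsilon)\log\tau}{\log[q]_\tau}
&=\frac{\log\tau+\epsilon+\epsilon\log(q-1)+O(\epsilon^2)}{(q-1)(\log\tau+\epsilon)+O(\epsilon^2)}\\
&=\frac1{q-1}\Big(1+(1+o(1))\frac{\epsilon\log(q-1)}{\log(1/\epsilon)}\Big).
\end{align}
This gives the left-hand inequality.

The lower bound on $\Czu$ is known \cite{ACZ,CFGLS}. It also follows from \eqref{eq:nonlinear} below with $b=1$ and $B=0$, on letting $\epsilon\to0$ and then $n\to\infty$. The final strict inequality follows from strict concavity of the logarithm, since $q-1=\frac{q-2}{q-1}\cdot q+\frac1{q-1}\cdot1$. \hfill$\square$

\section{Proof of Theorem \ref{thm:prelog}}\label{app:prelog}

Here $|\calX(Y)|=b+1$. Hence $\Rmax(W_q)\to\log(1/\alpha)$ and $\RJ(W_q)/\log q\to1-\alpha$. Also, $C(W_q)/\log q\to1-\theta$. This gives the upper bounds on $\Clin$ and $\Czu$, and it remains to prove the two lower bounds.

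\subsection{Linear Codes}
The lower bound in \eqref{eq:prelog} is trivial for $r=1$. Let $r\ge2$, fix $K$ and $T$, and take $q$ so large that $D\ge1$ and $rB<q/2$. The code $\calC$ defined by \eqref{eq:checks} has dimension at least $n(1-1/r)$.

Let $\Omega$ be the set of integer vectors in $[-B,b]^n$ that satisfy \eqref{eq:checks}. We have $-A_i=\{0,\ldots,b\}-Z_i$ and $\calC=-\calC$. Therefore $N(\calC)\le|\Omega|$ whenever all $Z_i\le B$, and so
\begin{equation}\label{eq:ElogN}
\E\log N(\calC)\le\log|\Omega|+n\,\Prb[Z>B]\cdot n\log q .
\end{equation}

We claim that every $\bc\in\Omega$ satisfies \eqref{eq:checks} with equality over the integers, and that $\|\bc\|_\infty\le B_1$. We use induction on the layer. Suppose that $\|\bc_{t-1}\|_\infty\le B_1$. The entries of $\bh_{t-1,j}$ are at most $KD$ in absolute value, so \eqref{eq:D} gives
\begin{equation}
|\langle\bh_{t-1,j},\bc_{t-1}\rangle|\le rK\cdot KD\cdot B_1\le\frac{q-rb}2 .
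\end{equation}
For $t=1$ this term is absent. Since $-rB\le\sigma_j(\bc_t)\le rb$, the left-hand side of \eqref{eq:checks} lies strictly between $-q$ and $q$. It therefore equals zero. On summing over $j$, the hashes cancel, and the entries of $\bc_t$ sum to zero. Each entry is at least $-B$, so each is at most $rKB=B_1$. This proves the claim.

We now bound $|\Omega|$ on average over the hashes. For $t\le T-1$, call an integer prefix $(\bc_1,\ldots,\bc_t)$ \emph{admissible} if its entries are at most $B_1$ in absolute value, it satisfies the checks of the first $t$ layers over the integers, and
\begin{equation}\label{eq:admissible}
|\langle\bh_{t',j},\bc_{t'}\rangle|\le rB_1\qquad\text{for all }t'\le t,\ j\in[K-1].
\end{equation}
By the claim, every such prefix of a word in $\Omega$ is admissible. Indeed, \eqref{eq:admissible} follows from the checks of layer $t'+1$.

Condition on the vectors $\bh_{t',j}$ with $t'<t$. They determine the admissible prefixes with $t-1$ layers, where for $t=1$ there is only the empty prefix. Fix one of them. The $K$ group sums of $\bc_t$ are then prescribed. For an integer $s\in[B_1]$, there are thus at most $(3s)^{(r-1)K}$ candidates $\bc_t$ with $\|\bc_t\|_\infty=s$.

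For such a candidate, choose a coordinate of absolute value $s$, and fix all entries of $\bh_{t,j}$ in the other coordinates. At most $2rB_1/s+1\le3rB_1/s$ values of the remaining entry satisfy \eqref{eq:admissible}. The $K-1$ vectors $\bh_{t,j}$ are independent. Counting also the candidate $\bc_t=\boldsymbol{0}$, the expected number of admissible extensions is at most
\begin{equation}
1+\sum_{s=1}^{B_1}(3s)^{(r-1)K}\Big(\frac{3rB_1}{sD}\Big)^{K-1}
\le\Gamma:=1+B_1(3B_1)^{(r-1)K}\Big(\frac{3r}{D}\Big)^{K-1}.
\end{equation}
Here we used that the summand increases with $s$, because $r\ge2$. The last layer has at most $(3B_1)^{rK}$ possible values. By iterated conditioning, $\E|\Omega|\le\Gamma^{T-1}(3B_1)^{rK}$. We fix hashes for which $|\Omega|$ obeys this bound.

By \eqref{eq:D},
\begin{equation}
\lim_{q\to\infty}\frac{\log\Gamma}{\log q}=\big(\theta+\theta(r-1)K-(1-\theta)(K-1)\big)^+\le K(r\theta-1)^++1 .
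\end{equation}
Since $n=rKT$ is fixed, \eqref{eq:ElogN} and (A2) give
\begin{equation}
\frac{F(\calC)}{\log q}\ge1-\frac1r-\Big(\theta-\frac1r\Big)^+-\frac1{rK}-\frac1T-o(1).
\end{equation}
Apply Proposition~\ref{prop:multi}, let $q\to\infty$, and then let $K,T\to\infty$. This proves the lower bound in \eqref{eq:prelog}.

\subsection{Unrestricted Codes}
We use the $n$-letter form of Forney's bound \cite{Forney}, \cite[Eq.~(10)]{BLS}. It states that $\Czu(W)\ge\frac1n(\log|\calC|-\E\log N)$ for any code $\calC$ of length $n$. Here $N$ is the number of codewords consistent with the output when a uniformly chosen codeword is sent.

Let $\calC$ be a largest subset of $\{0,\ldots,q-1-b\}^n$ on which the integer sum of the coordinates is constant. Such codes are standard for detecting one-sided errors; see \cite{Kovacevic}. We have $|\calC|\ge(q-b)^n/(nq)$, and no codeword can wrap around under the noise. Each consistent codeword thus corresponds to a nonnegative noise vector with the same sum as the true noise vector $\bz$. If all $z_i\le B$, there are at most $(nB+1)^n$ such vectors. Therefore
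\begin{equation}\label{eq:nonlinear}
\Czu(W_q)\ge\log(q-b)-\frac{\log(nq)}n-\log(nB+1)-n\,\Prb[Z>B]\log q .
\end{equation}
By (A1), $q-b\ge q^{1-o(1)}$. Divide by $\log q$, let $q\to\infty$, and then let $n\to\infty$. This gives $\liminf_q\Czu(W_q)/\log q\ge1-\theta$. \hfill$\square$

\end{document}
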